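# GLOBAL RATE OF CONVERGENCE OF THE MONOTONIC SCHEMES FOR POPULATION TRANSFER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-discretized monotonic schemes, in density-matrix form, for population transfer in an $n$-level system. The penalty is arbitrary, and the initial guess is a localized pulse at which the functional is positive. For generic systems, the functional approaches its global maximum at an algebraic rate independent of the number $N$ of time steps, up to an error that vanishes as $N\to\infty$. If the penalty is measured from an arbitrarily weak random reference field and the relaxation parameters satisfy $|1/\delta-1/\eta|<1$, we find the exact order for every controllable system: the deficit after $k$ iterations is almost surely comparable to $k^{-1/2}+N^{-1}$. For most $k\le N^2$, the constant in front of $k^{-1/2}$ is given by $\delta$, $\eta$ and the length of a geodesic.

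**Mathematics Subject Classification.** 49M05, 65K10, 81Q93.

*Keywords and phrases.* Quantum control, monotonic schemes, global convergence, monotonicity formula.

## INTRODUCTION

The monotonic algorithms of Tannor *et al.* [13], Zhu, Botina and Rabitz [15], and Zhu and Rabitz [16] are standard tools of quantum control. They belong to two-parameter families [5, 7] that can be discretized without losing monotonicity [4]. Salomon [9] proved that the discrete wavefunction schemes converge to a critical point, and that the convergence is linear when the penalty $\alpha$ exceeds a multiple of the horizon $T$. Continuous time is treated in [1].

These results do not tell how good the limit is, or how many iterations are needed when $T$ is large. In computations, a few very productive iterations are followed by a slow phase [6], and in the experiment of [9] linear convergence appears only after 500 iterations. Asymptotic rates of unpenalized sweeps are discussed in [11]. Global convergence has been proved for a different method, the unpenalized gradient flow on overparametrized random circuits [14]. The present paper describes the slow phase of the penalized schemes and gives global estimates that are uniform in the horizon.

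Let $i\partial_t\psi=(H_0+V-\mu\varepsilon)\psi$ in $\mathbb C^n$, with $\psi(0)=\psi_{init}$. Given a target state $\varphi$ and a fixed reference field $r$, we maximize
$$J(\varepsilon)=|\langle\varphi|\psi(T)\rangle|^2-\alpha\int_0^T(\varepsilon-r)^2dt\ \le 1 .$$
For $r=0$ this is the functional of [9] with the observable $|\varphi\rangle\langle\varphi|$. Reference fields are discussed in [8, 11]. We use the density-matrix form of the schemes [7, 15]. The state $\psi^k$ is propagated forward with $\varepsilon^k$, the adjoint $\chi^k$ is propagated backward from $\varphi$ with $\tilde\varepsilon^k$, and
$$\begin{aligned}\varepsilon^k-r&=(1-\delta)(\tilde\varepsilon^{k-1}-r)-\tfrac\delta\alpha\operatorname{Im}\big(\langle\psi^k|\chi^{k-1}\rangle\langle\chi^{k-1}|\mu|\psi^k\rangle\big),\\ \tilde\varepsilon^k-r&=(1-\eta)(\varepsilon^{k}-r)-\tfrac\eta\alpha\operatorname{Im}\big(\langle\psi^k|\chi^{k}\rangle\langle\chi^{k}|\mu|\psi^k\rangle\big),\end{aligned}$$
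where $0<\delta,\eta<2$. These relations are discretized by the implicit rule of [4, 9], with $N$ steps of fixed length.

Suppose that $\varepsilon^0-r$ is localized near $t=0$ and that $J(\varepsilon^0)$ is bounded away from zero. For generic systems with $r=0$, and for every $\alpha>0$, we prove that
$$1-J(\varepsilon^k)\le C\,(k^{-\beta}+N^{-2\beta})$$
for some $\beta>0$ (Theorem 3.3).

For every controllable system, almost every random reference field and $|1/\delta-1/\eta|<1$, we obtain the two-sided estimate
$$1-J(\varepsilon^k)\asymp d^2\,(k^{-1/2}+N^{-1})$$
(Theorem 5.1). Here $d$ is the angle by which the reference field misses the target. Under the same assumptions, and outside a set of indices $k\le N^2$ of bounded logarithmic measure,
$$1-J(\varepsilon^k)\approx\frac{\ell^2}{\sqrt{2\pi\,(1/\delta+1/\eta-1)\,k}},\qquad \ell\equiv\pm d \pmod\pi$$
(Theorem 5.2). The Hamiltonian, the dipole, the dimension, the time step and the penalty do not appear in this formula, except through $\ell$.

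We start from the interpretation of the schemes as tracking procedures [10]. The heuristic behind the proofs is that the two sweeps transport the pulse in opposite directions, and that their net effect resembles the harmonic map heat flow [2]. Our main estimate is a discrete counterpart of the classical decay of $\int f^2/\Phi$, where $f\ge0$ is a subsolution and $\Phi>0$ a solution of the heat equation. It is used in the same way as Struwe's monotonicity formula [12].

Sections 1 and 2 introduce the discrete problem and the schemes. The algebraic rate is proved in Section 3. Section 4 establishes the monotonicity formula, from which Section 5 derives the exact rate. The appendix verifies our assumptions for the two classes of systems above.

## 1. DISCRETE OPTIMAL CONTROL SETTING

### 1.1. The functional

Let $n\ge2$, let $H_0,V,\mu$ be Hermitian matrices with $V\mu=\mu V$, and fix $\Delta T,\alpha>0$ and a real sequence $(r_j)_{j\ge0}$. The states $\psi_0=\psi_{init}$ and $\varphi$ are unit vectors. We set
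$$U(\varepsilon)=e^{-iH_0\Delta T/2}e^{-i(V-\mu\varepsilon)\Delta T}e^{-iH_0\Delta T/2},\qquad\psi_{j+1}=U(\varepsilon_j)\psi_j,$$
$$J(\varepsilon)=|\langle\varphi|\psi_N\rangle|^2-\alpha\Delta T\sum_{j=0}^{N-1}(\varepsilon_j-r_j)^2 .$$

Let $W_j=U(r_{j-1})\cdots U(r_0)$, and let $\mu'$ be the traceless part of $e^{iH_0\Delta T/2}\mu e^{-iH_0\Delta T/2}$. Define
$$u_j=\sqrt{\alpha\Delta T}\,(\varepsilon_j-r_j),\qquad A_j=\sqrt{\Delta T/\alpha}\;W_j^*\mu'W_j,\qquad X_j=i[A_j,\cdot\,].$$
Hermitian matrices carry the inner product $\langle x,x'\rangle=\frac12\operatorname{tr}(xx')$, with norm $|\cdot|$. The operators $X_j$ are skew-symmetric and uniformly bounded.

Let $M$ be the manifold of rank-one orthogonal projectors, and let $\Pi_x$ be the orthogonal projection onto $T_xM$. A *trajectory with field $u$* is a sequence in $M$ such that $x_{j+1}=e^{u_jX_j}x_j$. The projectors onto the vectors $W_j^*\psi_j$ form such a trajectory, whose first point we call $x_{init}$. If $z$ is the projector onto $W_N^*\varphi$, then
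$$\mathcal E(u):=1-J(\varepsilon)=|x_N-z|^2+\|u\|^2 .$$
Here $\|\cdot\|$ is the $\ell^2$ norm, and $\|\cdot\|_I$ will denote the $\ell^2$ norm over an interval of indices $I$. If $I=[i,i')$, we write $\bar I=[i,i']$. The geodesic distance from $x_{init}$ to $z$ is
$$d=\arccos|\langle\varphi|W_N\psi_{init}\rangle| .$$

### 1.2. Assumptions

Given $c_0>0$, call an interval $I$ *good* if
$$\sum_{j\in I}\langle q,X_jx\rangle^2\ge c_0|\Pi_xq|^2\quad\text{for all }x\in M\text{ and all Hermitian }q.$$

**(H1)** There are $L$ and $c_0$ with the following property. For every $Q$, the integers $i$ such that $[iQL,(i+1)QL)$ consists of $Q$ good intervals of length $L$ have positive natural density.

**(H2)** There are $G>0$ and $C$ such that, for every interval $I$ and every traceless Hermitian $P$,
$$\Big|\sum_{j\in I}\operatorname{tr}(PA_j)A_j-2G|I|P\Big|\le C|I|^{1/2}\log(2+\max I)\,|P| .$$

The appendix shows that (H1) holds for generic systems with $r=0$. It also shows that both assumptions hold almost surely for every controllable system with a random reference field.

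For $P=\frac i2[x,q]$ we have $\langle q,X_jx\rangle=\operatorname{tr}(PA_j)$ and $\operatorname{tr}P^2=\frac12|\Pi_xq|^2$. Thus (H2) provides the following mean values in $j$, with the same error bound:
$$\operatorname{mean}\ \langle q,X_jx\rangle\langle q',X_jx\rangle=G\langle\Pi_xq,\Pi_xq'\rangle,\qquad \operatorname{mean}\ \langle q,X_jx\rangle X_j=-G\,[[x,q],\cdot\,].\tag{1}$$

We fix $p,B>0$. Throughout the paper, the data $(N,\psi_{init},\varphi,\varepsilon^0)$ are assumed to be *admissible*, which means
$$d>0,\qquad J(\varepsilon^0)\ge p,\qquad\sum_j(1+j^2)(u_j^0)^2\le Bd^2.\tag{2}$$
For example, $\varepsilon^0=r$ is admissible whenever $p\le\cos^2d<1$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the sequence $(A_j)$ and on $\delta,\eta,p,B$. **They depend neither on the admissible data nor on the iteration number.**

### 1.3. Elementary estimates

For $x,x',x''\in M$ we have $|x-x'|=\sin\operatorname{dist}(x,x')$ and
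$$|\Pi_x(x'-x)|^2=|x'-x|^2\,(1-|x'-x|^2),\tag{3}$$
$$|(Id-\Pi_x)(x'-x'')|\lesssim(|x'-x|+|x''-x|)\,|x'-x''|.\tag{4}$$
Formula (3) is a computation in dimension two, and (4) holds on any smooth compact submanifold.

Let $x,x'$ be trajectories with fields $u,u'$, and let $i\le j$. Let $\mathcal O$ be the orthogonal propagator of $u$ from $i$ to $j$. By telescoping,
$$\mathcal O=Id+O\Big(\sum_{i\le l<j}|u_l|\Big),\qquad x_j'-x_j=\mathcal O(x_i'-x_i)+O\Big(\sum_{i\le l<j}|u_l'-u_l|\Big).\tag{5}$$
In particular, every field satisfies
$$d\lesssim\mathcal E(u)^{1/2}+\sum_j|u_j|,\qquad\text{hence}\qquad\mathcal E(u)\gtrsim d^2/N.\tag{6}$$

## 2. IMPLICIT DISCRETE MONOTONIC SCHEMES

### 2.1. Definition of the schemes

Define
$$Y_j(x,x',h)=-\int_0^1\langle x,X_je^{\tau hX_j}x'\rangle\,d\tau=\langle x'-x,X_jx'\rangle+\frac h2\langle X_jx,X_jx'\rangle+O(h^2).\tag{7}$$
By skew-symmetry, $\langle x'-x,X_jx'\rangle=\langle x'-x,X_jx\rangle$. For two trajectories whose fields differ by $h=u'-u$,
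$$|x_{j+1}'-x_{j+1}|^2-|x_j'-x_j|^2=2h_jY_j(x_j,x_j',h_j).\tag{8}$$

We number the sweeps by $m$. The fields $u^{2k-1}$ and $u^{2k}$ correspond to $\varepsilon^k$ and $\tilde\varepsilon^k$, and $u^0$ corresponds to $\varepsilon^0$. The trajectory $x^m$ has field $u^m$, with
$$x_0^m=x_{init},\ \ \delta_m=\delta\quad(m\text{ odd}),\qquad\qquad x_N^m=z,\ \ \delta_m=\eta\quad(m\text{ even}).$$
Writing $h^m=u^m-u^{m-1}$, the scheme is
$$u_j^m=(1-\delta_m)u_j^{m-1}+\delta_my_j^m,\qquad y_j^m=(-1)^mY_j(x_j^{m-1},x_j^m,h_j^m).\tag{9}$$

Odd sweeps are computed with $j$ increasing. Even sweeps are computed with $j$ decreasing, using $Y_j(x_j,x_j',h_j)=Y_j(x_{j+1},x_{j+1}',-h_j)$. Each step is a scalar equation for $h_j^m$, and it has a solution because $Y_j$ is bounded and continuous. Our results hold for any choice of solutions.

### 2.2. Local form of the monotonicity

We use the notation
$$e^m=x^m-x^{m-1},\quad D^m=|e^m|^2,\quad a^m=x^{m+1}-x^{m-1},\quad v^m=h^m+h^{m+1},\quad\mathcal E_m=\mathcal E(u^m),$$
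$$\kappa_m=\frac2{\delta_m}-1,\qquad\kappa=\frac1\delta+\frac1\eta-1,\qquad c_m=1+\frac1{\delta_{m+1}}-\frac1{\delta_m}\qquad(m\ge1).$$
Since $y^m=u^{m-1}+h^m/\delta_m$, equations (8) and (9) give
$$(u_j^m)^2-(u_j^{m-1})^2+\kappa_m(h_j^m)^2=2y_j^mh_j^m=(-1)^m(D_{j+1}^m-D_j^m),\tag{10}$$
$$2(y^{m+1}-y^m)=c_mv^m+\kappa\,(h^{m+1}-h^m).\tag{11}$$

Sum (10) over a whole sweep, and then over an initial part of a sweep. Since the propagators are isometries, we get
$$\mathcal E_{m-1}-\mathcal E_m=\kappa_m\|h^m\|^2,\qquad D_j^m\le\mathcal E_{m-1}\le1-p.\tag{12}$$
By (3), it follows that
$$|\Pi_{x_j^m}e_j^m|^2\ge p\,|e_j^m|^2.\tag{13}$$

For a weight $(w_j)_{0\le j\le N}$, put
$$E_k[w]=w_0|x_0^{2k}-x_{init}|^2+\sum_jw_j(u_j^{2k})^2,\qquad F_j=D_j^{2k}-D_j^{2k-1}.$$
Then $E_k[1]=\mathcal E_{2k}$ and $F_N=0$. Adding (10) for $m=2k-1$ and $m=2k$ and summing by parts yields
$$E_k[w]-E_{k-1}[w]+\sum_jw_j\big(\kappa_1(h_j^{2k-1})^2+\kappa_2(h_j^{2k})^2\big)=-\sum_j(w_{j+1}-w_j)F_{j+1}.\tag{14}$$

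## 3. CONVERGENCE UNIFORMLY IN THE HORIZON

In this section we assume only (H1).

### 3.1. Estimates on good blocks

A *good block* is an interval $[iQL,(i+1)QL)\subset[0,N)$ of the kind described in (H1).

**Lemma 3.1.** *One can fix $Q$ so that, for every good block $I$, every $m\ge1$ and every $j\in\bar I$,*
$$|e_j^m|\lesssim\|u^{m-1}\|_I+\|u^m\|_I,\qquad|a_j^m|\lesssim\|h^m\|_I+\|h^{m+1}\|_I .$$

*Proof.* Until $Q$ is fixed, the constants do not depend on it. Every field has norm at most 1. Hence $I$ contains a good interval $I'$ of length $L$ on which $u^{m-1},u^m,u^{m+1}$ have norms $O(Q^{-1/2})$. Let $i$ be its first index. By (5) and (7), for $j\in I'$,
$$(-1)^my_j^m=\langle e_i^m,X_jx_i^m\rangle+O\big(Q^{-1/2}|e_i^m|+\|h^m\|_{I'}\big).$$
For large $Q$, goodness and (13) give
$$|e_i^m|\lesssim\|u^{m-1}\|_{I'}+\|u^m\|_{I'}\lesssim Q^{-1/2}.$$
Likewise $|e_i^{m+1}|\lesssim Q^{-1/2}$. By (4), we therefore have $|\Pi_{x_i^m}a_i^m|\ge\frac12|a_i^m|$. Again by (5) and (7),
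$$(-1)^{m+1}(y_j^{m+1}-y_j^m)=\langle a_i^m,X_jx_i^m\rangle+O\big(Q^{-1/2}|a_i^m|+\|h^m\|_{I'}+\|h^{m+1}\|_{I'}\big).$$
Goodness and (11) give $|a_i^m|\lesssim\|h^m\|_{I'}+\|h^{m+1}\|_{I'}$. Now fix $Q$, and use (5) to extend both bounds from $i$ to $\bar I$. $\square$

### 3.2. Spreading of the field

Put $S_m=d^2+\sum_{l<m}\mathcal E_l$. Note that $\mathcal E_l\le\mathcal E_0\lesssim d^2$ by (2).

**Lemma 3.2.** *For all $m\ge0$, we have $\sum_j(1+j^2)(u_j^m)^2\lesssim S_m$.*

*Proof.* Let $\tau_j$ be the number of indices $i<j$ that belong to a good block. By (H1), $1+\tau_j\asymp1+j$ for $0\le j\le N$.

Apply (14) with $w_j=\tau_j^2$. Only good blocks contribute to the right-hand side, and
$$|F_j|\le|a_j^{2k-1}|\,\big(|e_j^{2k-1}|+|e_j^{2k}|\big).$$
By Lemma 3.1, the contribution of a good block $I$ is at most a constant times
$$\big(1+\min_I\tau\big)\big(\|h^{2k-1}\|_I+\|h^{2k}\|_I\big)\sum_{l=2k-2}^{2k}\|u^l\|_I .$$
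Young's inequality then gives, for some $c>0$,
$$E_k[w]-E_{k-1}[w]+c\sum_jw_j\big((h_j^{2k-1})^2+(h_j^{2k})^2\big)\lesssim\mathcal E_{2k-2}.$$
Summing in $k$ and using (2) proves the lemma for even $m$. For odd $m$, write $u^m=u^{m-1}+h^m$ and use the bound just obtained on $\sum_jw_j(h_j^m)^2$. $\square$

### 3.3. Algebraic rate

**Theorem 3.3.** *Assume (H1) and $0<\delta,\eta<2$. There is $\beta\in(0,\frac12]$ such that, for all admissible data and all $k\ge1$,*
$$1-J(\varepsilon^k)\lesssim k^{-\beta}+N^{-2\beta},\qquad\qquad\sum_{l=0}^k\big(1-J(\varepsilon^l)\big)\gtrsim d^2\sqrt k .$$

*Proof.* Let $m\ge2$ be even. We claim that
$$\mathcal E_m\le C\Big(\frac{S_m}{R^2}+R^2(\mathcal E_{m-1}-\mathcal E_m)\Big),\qquad0<R\le N/2.\tag{15}$$
For bounded $R$, this follows from $\mathcal E_m\le S_m$. For large $R$, the interval $[R,2R]$ contains $\gtrsim R$ good blocks. By Lemmas 3.1 and 3.2, $D_i^m\lesssim S_m/R^3$ at some $i\in[R,2R]$. By (5),
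$$D_j^m\lesssim S_m/R^3+R\|h^m\|^2\qquad(j\le2R).$$
Moreover $(u_j^m)^2\lesssim D_j^m+(h_j^m)^2$ by (7) and (9). Use this bound for $j\le R$ and Lemma 3.2 for $j>R$. Since $\mathcal E_m=D_0^m+\|u^m\|^2$, (15) follows from (12).

Set $R_m^2=2CS_m/\mathcal E_m$. Let $m_*\le\infty$ be the first even $m\ge2$ with $R_m>N/2$. For even $m$ with $2\le m<m_*$, (15) gives, with some $b\in(0,1]$,
$$\frac{\mathcal E_{m-2}}{\mathcal E_m}\ge1+2b\frac{\mathcal E_m}{S_m}\ge\Big(1+2\frac{\mathcal E_m}{S_m}\Big)^b\ge\Big(\frac{S_{m+2}}{S_m}\Big)^b .$$
Thus $\mathcal E_mS_{m+2}^b\lesssim1$. Since $S_{m+2}\ge m\mathcal E_m$, we obtain $\mathcal E_m\lesssim m^{-\beta}$ with $\beta=b/(1+b)$. By monotonicity, this holds for all $1\le m\le m_*$.

If $m_*$ is finite, then $S_{m_*}\lesssim m_*^{1-\beta}$, and so
$$\mathcal E_{m_*}\lesssim\min\big(m_*^{-\beta},\,m_*^{1-\beta}N^{-2}\big)\le N^{-2\beta}.$$
This proves the upper bound.

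For the lower bound, (6) and Lemma 3.2 give $d\lesssim(R\mathcal E_m)^{1/2}+(S_m/R)^{1/2}$ for all $R\ge1$. Optimizing in $R$ yields $\mathcal E_mS_m\gtrsim d^4$. Hence $\mathcal E_0\gtrsim d^2$ and $S_{m+1}^2-S_m^2\gtrsim d^4$. Therefore $\sum_{l<m}\mathcal E_l\gtrsim S_m\gtrsim d^2\sqrt m$. Take $m=2k$ and use monotonicity. $\square$

## 4. A WEIGHTED MONOTONICITY FORMULA

From now on we assume (H1), (H2) and
$$|1/\delta-1/\eta|<1,\tag{16}$$
so that all the $c_m$ are positive. Set $\nu=\kappa/G^2$ and $\gamma=\beta/100$. To a point $(t,s)$ with $s\ge1$ we attach
$$R=\sqrt s+|t|,\qquad\omega=R^{-\gamma},\qquad\sigma=R^{-1+\gamma/4}\le\omega^{99}.$$
The variable $t$ stands for the time index $j$, and $s$ for the iteration number $k$.

### 4.1. The weight

Let $\Gamma(t,s)=(\pi\nu s)^{-1/2}e^{-t^2/4\nu s}$, which has mass one on $t>0$. Define
$$\Phi(t,s)=\frac14\sum_{i\in\mathbb Z}\int_0^\infty\Gamma(t+2iN,s+\zeta)\,\frac{d\zeta}{(1+\zeta)^{5/4}},\qquad w=\frac1\Phi,\qquad\lambda=\frac{\partial_t\Phi}\Phi .$$
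Then $\partial_s\Phi=\nu\,\partial_t^2\Phi$, and $\lambda$ vanishes at $t=0$ and $t=N$. Consequently
$$\partial_tw=-w\lambda,\qquad\partial_sw=-\nu\,\partial_t(w\lambda)-2\nu w\lambda^2.\tag{17}$$

**Lemma 4.1.** *Let $0\le t\le N$ and $1\le s\le N^2$.*

1. *$R^{-3/2}\lesssim\Phi\lesssim s^{-1/2}$, and $|\partial_t^l\Phi|\lesssim\sigma^l\Phi$ for $l\le4$.*
2. *$\sum_{K\sqrt s\le j<N}\Phi(j,s)\to0$ as $K\to\infty$, uniformly in $s$ and $N$.*
3. *If $s\to\infty$ and $N^2/s\to\infty$, then $\sqrt s\,\Phi(\sqrt s\,\xi,s)-\Gamma(\xi,1)$ and its $\xi$-derivative tend to zero uniformly on $[0,N/\sqrt s]$.*

*Proof.* Consider first the term $i=0$, for any real $t$. The range $R^2\le\zeta\le2R^2$ shows that it is $\gtrsim R^{-3/2}$. With $S=s+\zeta$,
$$|\partial_t^l\Gamma(t,S)|\lesssim(S^{-1/2}+|t|/S)^l\,\Gamma(t,S).$$
If $\sqrt S\ge R^{1-\gamma/8}$, this is $\lesssim\sigma^l\Gamma(t,S)$. Otherwise, for large $R$, we have $|t|\ge R/2$ and the expression is smaller than any power of $1/R$. This proves the derivative bound for the term $i=0$. It passes to the sum because $|t+2iN|\ge t$ on $[0,N]$.

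The terms $i\ne0$ contribute $O(1/N)$ to $\Phi$, since $\Gamma$ decreases in $|t|$ and has bounded mass. They contribute $O(N^{-2})$ to $\partial_t\Phi$, since $|\partial_t\Gamma|\lesssim t^{-2}$. The remaining assertions follow by scaling and dominated convergence. $\square$

### 4.2. Estimates on windows

Let $k_0$ be a large constant, and let $k_0<k\le N^2$. All weights are evaluated at $s=k$. Cut $[0,N)$ into intervals $I$, called *windows*, of lengths $\Lambda\asymp\omega^{-4}$. Each of $R$, $\omega$, $\sigma$, $w$ varies by a bounded factor on a window.

On every window,
$$\|u^l\|_I\lesssim R^{-\beta/2}=\omega^{50},\qquad2k-3\le l\le2k.\tag{18}$$
Indeed, if the window starts at $i\le k$, then $R\lesssim k$ and Theorem 3.3 applies. If $i>k$, Lemma 3.2 gives $\|u^l\|_I^2\lesssim k/i^2\lesssim1/R$.

Write $y=y^{2k}$ and $h=h^{2k}$, and on a given window set
$$\bar y=\|y\|_I,\qquad\bar h=\|h\|_I,\qquad\bar v=\|v^{2k-2}\|_I+\|v^{2k-1}\|_I .$$
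The norms of $h^{2k-2}$ and $h^{2k-1}$ on $I$ are at most $\bar h+\bar v$.

**Lemma 4.2.** *For $j\in\bar I$ and $m\in\{2k-2,2k-1\}$,*
$$(G\Lambda D_j^{2k})^{1/2}=\bar y+O(\omega\bar y+\Lambda\bar h),\qquad\sqrt\Lambda\,|a_j^m|\lesssim\bar h+\Lambda\bar v,\tag{19}$$
$$G\Lambda F_j=2\kappa\sum_{l\in I}y_lh_l+O\big(\bar y(\omega\bar h+\Lambda\bar v)+\Lambda^2(\bar h+\bar v)^2\big).\tag{20}$$
*Moreover, for $j\in I$,*
$$c_m(v_j^m)^2+\kappa\big((h_j^{m+1})^2-(h_j^m)^2\big)=(-1)^{m+1}\big(|a_{j+1}^m|^2-|a_j^m|^2\big)+\rho_j^m,\tag{21}$$
*where $\sum_{j\in I}|\rho_j^m|\lesssim\omega^{30}(\bar h+\bar v)^2$.*

*Proof.* Let $i$ be the first index of $I$. By (18), the fields have $\ell^1$ norm $O(\omega^{48})$ on $I$. For $2k-2\le m\le2k$, (5) and (7) give
$$\big\|(-1)^my^m-\langle e_i^m,X_\cdot\,x_i^m\rangle\big\|_I+\sqrt\Lambda\,|e_j^m-e_i^m|\lesssim\omega^{40}\sqrt\Lambda\,|e_i^m|+\Lambda\|h^m\|_I.\tag{22}$$
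The error in (H2) on a window is $O(\omega\Lambda)$. So (1), (13) and (22) imply
$$\sqrt\Lambda\,|e_i^m|\lesssim\|y^m\|_I+\Lambda\|h^m\|_I\lesssim\omega^{46}.$$

The trajectories $x^{2k-3},\dots,x^{2k}$ therefore stay within $O(\omega^{40})$ of $x:=x_i^{2k-1}$ on $\bar I$. Put $b_j=X_jx$. We may replace $X_jx_i^m$ by $b_j$ in (22). By (1) and (4), if $q,q'$ are among the vectors $e_i^m$, $a_i^m$, then
$$\sum_{j\in I}\langle q,b_j\rangle\langle q',b_j\rangle=G\Lambda\langle q,q'\rangle+O(\omega\Lambda|q||q'|).\tag{23}$$
The first part of (19) follows from (22) and (23).

Now let $m\in\{2k-2,2k-1\}$. Adding the expansions (7) for sweeps $m$ and $m+1$ gives
$$(-1)^{m+1}(y_j^{m+1}-y_j^m)=\langle a_j^m,X_jx_j^m\rangle+\tfrac12v_j^m|X_jx_j^m|^2+O\big(\omega^{40}(|h_j^m|+|h_j^{m+1}|)\big).\tag{24}$$
The fields of $x^{m-1}$ and $x^{m+1}$ differ by $v^m$. Hence, by (5),
$$\big\|(-1)^{m+1}(y^{m+1}-y^m)-\langle a_i^m,b_\cdot\rangle\big\|_I+\sqrt\Lambda\,|a_j^m-a_i^m|\lesssim\omega^{40}\big(\sqrt\Lambda\,|a_i^m|+\bar h\big)+\Lambda\bar v.\tag{25}$$
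Together with (11) and (23), this proves the second part of (19). The right-hand side of (25) is then $O(\omega\bar h+\Lambda\bar v)$.

Write $e=e^{2k}$ and $a=a^{2k-1}$, so that $F_j=2\langle e_j,a_j\rangle-|a_j|^2$. By (19), (22), (23) and (25), the quantities
$$G\Lambda F_j,\qquad2G\Lambda\langle e_i,a_i\rangle,\qquad2\sum_{l\in I}\langle e_i,b_l\rangle\langle a_i,b_l\rangle,\qquad2\sum_{l\in I}y_l\,(y_l^{2k}-y_l^{2k-1})$$
agree up to the error allowed in (20). By (11), $y_l^{2k}-y_l^{2k-1}=\kappa h_l+O(|v_l^{2k-1}|)$. This proves (20).

Finally, by (7), the number $Y_j(x_j^{m-1},x_j^{m+1},v_j^m)$ differs from the left-hand side of (24) by $O\big(\omega^{40}(|a_j^m|+|h_j^m|+|h_j^{m+1}|)\big)$. Insert this in (8) and use (11). This gives (21), and (19) gives the bound on $\rho^m$. $\square$

### 4.3. The formula

Write $w_j^k=w(j,k)$ and $\hat w_j^k=w_j^k\,(\sqrt k+j)^{10\gamma}$. Define
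$$Z_k=E_k[w^k]+\kappa\sum_j\hat w_j^k(h_j^{2k})^2,\qquad\mathcal D_k=\sum_jw_j^k\Big(h_j^{2k}-\frac{\lambda(j,k)}G\,y_j^{2k}\Big)^2 .$$

**Proposition 4.3.** *For $k_0<k\le N^2$,*
$$Z_k-Z_{k-1}+\kappa\mathcal D_k\le Ck^{-1-\gamma/4}Z_k.\tag{26}$$
*Consequently $Z_k\lesssim d^2$ for $k_0\le k\le N^2$, and $\sum_{k_0<k\le N^2}\mathcal D_k\lesssim d^2$.*

*Proof.* Put
$$\mathcal R=\sum_Iw\,\big(\omega\sigma^2\bar y^2+\omega\bar h^2+\omega^{-9}\bar v^2\big),$$
where the sum runs over the windows. By (14),
$$E_k[w^k]-E_{k-1}[w^{k-1}]=T_1+T_2+T_3.$$
Here $T_1$ is minus the weighted sum of squares in (14), $T_2$ is the right-hand side of (14), and $T_3=E_{k-1}[w^k-w^{k-1}]$. We compute each term up to $O(\mathcal R)$, using Young's inequality together with $\Lambda\asymp\omega^{-4}$ and $\sigma\le\omega^{99}$.

*The term $T_1$.* Since $h^{2k-1}=v^{2k-1}-h$ and $\kappa_1+\kappa_2=2\kappa$,
$$T_1=-2\kappa\sum_jw_jh_j^2+O(\mathcal R).$$

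*The term $T_2$.* For $j,l$ in the same window, Lemma 4.1 gives $w_{j+1}-w_j=-w_l\lambda_l+O(w\sigma^2\Lambda)$. By (20),
$$T_2=\frac{2\kappa}G\sum_jw_j\lambda_jy_jh_j+O(\mathcal R).$$
The two largest errors on a window are $w\sigma\omega\bar y\bar h$ and $w\sigma\Lambda\bar y\bar v$. Both are bounded by a constant times the corresponding term of $\mathcal R$.

*The term $T_3$.* By (19), its boundary term is $O\big(w\sigma^2(\bar y^2/\Lambda+\Lambda(\bar h+\bar v)^2)\big)$, computed on the first window. This is $O(\mathcal R)$. Next,
$$w^k-w^{k-1}=\partial_sw+O(\sigma^4w),\qquad|\partial_sw|\lesssim\sigma^2w,\qquad\|u^{2k-2}-y\|_I\lesssim\bar h+\bar v.$$
By (17), therefore,
$$T_3=-\nu\sum_j\big(\partial_t(w\lambda)\big)_j\,y_j^2-2\nu\sum_jw_j\lambda_j^2y_j^2+O(\mathcal R).$$
The function $\partial_t(w\lambda)$ is $O(w\sigma^2)$ and varies by $O(w\sigma^3\Lambda)$ on a window. By (19), the first sum equals, up to $O(\mathcal R)$,
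$$G\sum_j\big((w\lambda)_{j+1}-(w\lambda)_j\big)D_{j+1}^{2k}=-2G\sum_jw_j\lambda_jy_jh_j .$$
The last equality is a summation by parts, using (10) and $\lambda_0=\lambda_N=0$.

Since $\nu=\kappa/G^2$, the three terms form a perfect square:
$$E_k[w^k]-E_{k-1}[w^{k-1}]=-2\kappa\mathcal D_k+O(\mathcal R).\tag{27}$$

It remains to control $\bar v$. Multiply (21) by $\hat w_j^k$, and sum over $j$ and over $m=2k-2,2k-1$. We have $a_N^m=0$ for odd $m$ and $a_0^m=0$ for even $m$. So the boundary terms produced by summation by parts are nonpositive. Also
$$|\hat w_{j+1}^k-\hat w_j^k|+|\hat w_j^k-\hat w_j^{k-1}|\lesssim\sigma\hat w_j^k.$$
Using (19) and $c_m>0$, we obtain, for some $c>0$,
$$\kappa\sum_j\hat w_j^k(h_j^{2k})^2-\kappa\sum_j\hat w_j^{k-1}(h_j^{2k-2})^2+c\sum_Iw\,\omega^{-10}\bar v^2\lesssim\sum_Iw\,\omega\,(\bar h^2+\bar v^2).\tag{28}$$

Add (27) and (28). If $k_0$ is large, all the terms in $\bar v$ are absorbed by the left-hand side of (28). Furthermore,
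$$\bar h^2\lesssim\|h-\lambda y/G\|_I^2+\sigma^2\bar y^2,\qquad\bar y^2\lesssim\|u^{2k}\|_I^2+\bar h^2 .$$
The remaining error is thus at most
$$Ck^{-\gamma/2}\mathcal D_k+C\sum_Iw\,\omega\sigma^2\|u^{2k}\|_I^2 .$$
Since $\omega\sigma^2=R^{-2-\gamma/2}\le k^{-1-\gamma/4}$, this proves (26).

At $k=k_0$, both weights are $O(1+j^2)$ by Lemma 4.1. So Lemma 3.2 gives $Z_{k_0}\lesssim d^2$. The last assertions follow from (26), because $\sum_kk^{-1-\gamma/4}$ converges. $\square$

## 5. RATE OF CONVERGENCE

### 5.1. The exact order

**Theorem 5.1.** *Assume (H1), (H2), $0<\delta,\eta<2$ and (16). For all admissible data and all $k\ge1$,*
$$1-J(\varepsilon^k)\asymp d^2\Big(\frac1{\sqrt k}+\frac1N\Big).$$

*Proof.* Let $k_0\le k\le N^2$. By Lemma 4.1 and Proposition 4.3,
$$\mathcal E_{2k}\le Z_k\max_t\Phi(t,k)\lesssim d^2k^{-1/2}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{j\ge K\sqrt k}|u_j^{2k}|\le Z_k^{1/2}\Big(\sum_{K\sqrt k\le j<N}\Phi(j,k)\Big)^{1/2}.\tag{29}$$
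For large $K$, the right-hand side is an arbitrarily small multiple of $d$. Then (6) gives $d\lesssim(K\sqrt k\,\mathcal E_{2k})^{1/2}$. Hence $\mathcal E_{2k}\asymp d^2k^{-1/2}$ in this range.

The odd sweeps and the other values of $k$ follow from monotonicity and from $d^2/N\lesssim\mathcal E_m\lesssim d^2$. $\square$

By (6) and Theorem 5.1, the optimal deficit $1-\max J$ is comparable to $d^2/N$. The schemes therefore come within a constant factor of the optimal deficit, and the number of iterations they need to do so is of order $N^2$.

### 5.2. The constant

**Theorem 5.2.** *Make the assumptions of Theorem 5.1, and let $0<\theta<1$. There is $C_\theta$ such that, for all admissible data, there is a set of integers $\mathcal B$ with $\sum_{k\in\mathcal B}1/k\le C_\theta$ and the following property. For each $k\in[1,N^2]\setminus\mathcal B$, there is $\ell\ge0$ with $\ell\equiv\pm d\pmod\pi$ such that*
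$$\Big|\sqrt{2\pi\kappa k}\,\big(1-J(\varepsilon^k)\big)-\ell^2\Big|\le\theta,\tag{30}$$
$$\sup_{\xi\ge0}\Big|\sqrt{2\pi\kappa k}\;\alpha\Delta T\sum_{j<\min(\xi\sqrt k,N)}(\varepsilon_j^k-r_j)^2-\ell^2\operatorname{erf}\Big(\frac\xi{\sqrt{2\nu}}\Big)\Big|\le\theta.\tag{31}$$
*There is $d_0>0$, independent of the admissible data and of $\theta$, such that $\ell=d$ whenever $d\le d_0$.*

*Proof.* Consider any sequence of admissible data and indices such that
$$k\to\infty,\qquad N^2/k\to\infty,\qquad k\mathcal D_k\to0.\tag{32}$$
We show that (30) and (31) eventually hold along a subsequence. We may assume that $x_{init}$ and $z$ converge.

*Compactness.* Define piecewise affine functions by
$$x^{(k)}(j/\sqrt k)=x_j^{2k-1},\qquad q^{(k)}(j/\sqrt k)=\sqrt k\,e_j^{2k}.$$
Fix $K\ge2$ and restrict the sums to $j\le K\sqrt k$. Constants may now depend on $K$. By Lemma 4.1, we have $w\asymp\sqrt k$ in this range, and $\sqrt k\,\lambda(\sqrt k\,\xi,k)\to-\xi/2\nu$ uniformly. Theorem 5.1 and (32) give
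$$\sum y_j^2\lesssim k^{-1/2},\qquad\sum(h_j-\lambda_jy_j/G)^2=o(k^{-3/2}),\qquad\sum h_j^2\lesssim k^{-3/2}.\tag{33}$$
By (19), $D_j^{2k}\lesssim1/k$ for some $j\le\sqrt k$. By (5) and (33), the functions $x^{(k)}$ and $q^{(k)}$ are then bounded and uniformly Hölder continuous on $[0,K]$. Along a subsequence, they converge locally uniformly on $[0,\infty)$ to functions $x$ and $q$. By (4), $q(\xi)\in T_{x(\xi)}M$.

*The limit equations.* Up to errors whose sum over $j\le K\sqrt k$ tends to zero by (33), the increments of $x^{(k)}$ and $q^{(k)}$ are respectively
$$y_jX_jx^{(k)}\qquad\text{and}\qquad y_jX_jq^{(k)}+\frac{\sqrt k\,\lambda_j}G\,y_jX_jx^{(k)}.$$
With the same accuracy, (7) lets us replace $y_j$ by $k^{-1/2}\langle q^{(k)},X_jx^{(k)}\rangle$. We approximate $x$, $q$ and $\sqrt k\,\lambda$ by step functions and apply (1). This gives
$$x'=Gq,\qquad q'=-G\,[[x,q],q]-\frac\xi{2\nu}\,q .$$

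With respect to the range and kernel of $x$, the matrices $q$ and $[x,q]$ are off-diagonal. Their commutator is block-diagonal, hence normal to $M$. It follows that $q/\Gamma(\cdot,1)$ is parallel along $x$. Thus $x$ runs along a geodesic with speed
$$G|q(\xi)|=\ell\,\Gamma(\xi,1),$$
where $\ell\ge0$ is its total length.

This geodesic starts at the limit of $x_{init}$. By (5), (29) and $x_N^{2k}=z$, it ends at the limit of $z$. The geodesics of $M$ consist of the projectors onto $\cos\tau\,\psi+\sin\tau\,\psi^\perp$, with $\psi,\psi^\perp$ orthonormal and $\tau$ the arc length. Therefore $\ell\equiv\pm\lim d\pmod\pi$.

*The energy.* By (1) and (33),
$$\sqrt k\sum_{j<\xi\sqrt k}(u_j^{2k})^2\longrightarrow G\int_0^\xi|q|^2=\frac{\ell^2}G\int_0^\xi\Gamma(\tau,1)^2d\tau=\frac{\ell^2}{\sqrt{2\pi\kappa}}\operatorname{erf}\Big(\frac\xi{\sqrt{2\nu}}\Big).$$
The constant $G$ cancels in the prefactor because $G^2\nu=\kappa$.

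The indices $j\ge K\sqrt k$ contribute at most $\sqrt k\,Z_k\max_{j\ge K\sqrt k}\Phi(j,k)$. The upper limit of this quantity is $O(\Gamma(K,1))$, uniformly in $K$. Also $\sqrt k\,D_0^{2k}\to0$, and $\sqrt k\,\|h^{2k}\|^2\lesssim k^{-5\gamma}Z_k\to0$. By the last bound and (12), we may replace $u^{2k}$ by $u^{2k-1}$. After changing $\ell$ by $o(1)$ so that it matches $d$, we obtain (30) and (31) along the subsequence.

*The exceptional set.* By contradiction, there is $\theta'>0$ such that (30) and (31) hold whenever $1/\theta'\le k\le\theta'N^2$ and $k\mathcal D_k\le\theta'$. We may take $\theta'<1/k_0$. The sum of $1/k$ over the remaining indices in $[1,N^2]$ is at most
$$C\log(1/\theta')+\frac1{\theta'}\sum_k\mathcal D_k,$$
which is bounded by Proposition 4.3.

Finally, (30) and Theorem 5.1 give $\ell^2\le Cd^2+1$. For small $d$ this forces $\ell<\pi/2$, and so $\ell=d$. $\square$

**Remark 5.3.** Formula (31) says that the computed correction has a half-Gaussian envelope, whose width grows like $\sqrt k$. Already under (H1), Theorem 3.3 rules out a linear rate of convergence for $J$ with constants independent of $N$.

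**Remark 5.4.** Three questions remain open. For $r=0$, we do not know whether $\beta=\frac12$ is attained. For $d>d_0$, we do not prove that the geodesic is the shortest one. Lastly, the wavefunction form of the schemes, with terminal condition $\chi(T)=O\psi(T)$ as in [9], is not covered here.

## APPENDIX: VERIFICATION OF THE ASSUMPTIONS

### 1. Zero reference field

**Lemma A.1.** *Let $r=0$, and let $e^{-i\vartheta_a}$ be the eigenvalues of $U(0)$. Suppose that the differences $\vartheta_a-\vartheta_b$, $a\ne b$, are nonzero and pairwise distinct modulo $2\pi$. Suppose also that, in an eigenbasis of $U(0)$, the matrix $\mu'$ has nonzero off-diagonal entries and pairwise distinct diagonal entries. Then (H1) holds.*

*Proof.* Suppose that $\langle q,X_jx\rangle=0$ for $0\le j<n^2$. The matrix $P=\frac i2[x,q]$ is traceless, has rank at most two, and satisfies $\operatorname{tr}(PA_j)=0$ for these $j$. By Vandermonde's determinant, $P$ is diagonal and $\sum_aP_{aa}\mu'_{aa}=0$.

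If $P\ne0$, it has exactly two nonzero entries, which are opposite. This contradicts the assumption on the diagonal of $\mu'$. So $P=0$, that is, $\Pi_xq=0$.

By compactness, $[0,n^2)$ is good for some $c_0>0$. By conjugation with powers of $U(0)$, so are all its translates. $\square$

The analogous conditions on $(H_0+V,\mu)$, with the eigenvalues of $H_0+V$ in place of the $\vartheta_a$, define an open dense set of Hermitian pairs. They imply the assumptions of Lemma A.1 for all sufficiently small $\Delta T$.

### 2. Random reference field

Call the system *controllable* if the matrices $U(\varepsilon)$, $\varepsilon\in\mathbb R$, generate a dense subgroup of the unitary group modulo phases.

This holds for all small $\Delta T$ under the usual condition that the traceless parts of $i(H_0+V)$ and $i\mu$ generate $\mathfrak{su}(n)$. Indeed, the Lie algebra of the closure of the group contains the matrices $\Delta T^{-l}(\mathrm{Ad}_{U(0)}-Id)^l\,i\mu'$ for $l\ge0$. Their limits as $\Delta T\to0$ generate a nonzero ideal of $\mathfrak{su}(n)$, hence all of it. A finite spanning family of brackets remains spanning for small $\Delta T$.

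**Lemma A.2.** *Suppose that the system is controllable. Let the $r_j$ be independent and uniformly distributed on $[-\rho,\rho]$, where $\rho>0$ is arbitrary. Then (H1) and (H2) hold almost surely.*

*Proof.* We use Gordin's martingale decomposition [3]. Let $\pi(U)$ be the tensor square of the map $P\mapsto U^*PU$ on traceless Hermitian matrices, and let $\mathcal T=\mathbb E\,\pi(U(r_0))$.

By strict convexity of the norm, a vector fixed by $\mathcal T$ is fixed by $\pi(U(\varepsilon))$ for $|\varepsilon|\le\rho$. By analyticity it is fixed for all $\varepsilon$, and by controllability it is invariant under the whole unitary group. So $Id-\mathcal T$ is invertible on the orthogonal complement of the invariant vectors. We can therefore write
$$A_0\otimes A_0=\Omega+\Xi-\mathcal T\Xi,$$
where $\Omega$ is the Haar average of $A_0\otimes A_0$. The adjoint representation is irreducible, so $\Omega$ is a positive multiple of the identity tensor. This multiple defines $2G$.

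It follows that
$$A_j\otimes A_j-\Omega=\big(\pi(W_j)\Xi-\pi(W_{j+1})\Xi\big)+\big(\pi(W_{j+1})\Xi-\pi(W_j)\mathcal T\Xi\big).$$
The first term telescopes, and the second is a bounded martingale difference. Azuma's inequality and the Borel–Cantelli lemma, applied to all intervals, give (H2).

Take $c_0=1$. By (H2), the interval $[0,L)$ is almost surely good for all large $L$. Fix $L$ for which it is good with positive probability. By unitary invariance, whether $[iL,(i+1)L)$ is good depends only on the $r_j$ in that interval. These events are independent and equally likely, so the strong law of large numbers gives (H1) for every $Q$. $\square$

The constants in Theorems 5.1 and 5.2 depend on the realization of $r$. One event of probability one serves for all horizons and all admissible data.
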